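\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title{The Strongly Stable Roommates Problem and Median Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stable roommates problem with ties, each vertex of a graph weakly
orders its incident edges and prefers any of them to being unmatched.
Kamiyama showed that a sequence of linear programs decides in polynomial
time whether a strongly stable matching exists. We give a short,
self-contained proof of this theorem for the same algorithm. Its main step
is to mix a fractional solution with a strongly stable matching and to send
every matched vertex to the median tie of the mixture. Apart from the
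polynomial-time solvability of the linear programs, the only outside results
used are the classical theorems of Birkhoff and Edmonds on perfect matchings.
\end{abstract}

\section{Introduction}

The stable roommates problem asks for a stable matching in a graph that need
not be bipartite. Gale and Shapley~\cite{GS} showed that, with strict
preferences, every bipartite instance has a solution and some non-bipartite
instances have none. Irving~\cite{Irving} showed how to decide existence in
polynomial time by combinatorial means.

A polyhedral line of work began with the description of the bipartite stable
matching polytope by Vande Vate~\cite{VV} and Rothblum~\cite{Rothblum}.
For roommates with strict preferences, Abeledo and Blum~\cite{AB} decided
existence by a sequence of linear programs, and Teo and
Sethuraman~\cite{TS} characterized it, in complete graphs, by the feasibility
of one linear system.

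When ties are allowed, the complexity depends on which pairs are regarded as
blocking. If both agents must gain strictly (weak stability), then deciding
existence is NP-complete~\cite{Ronn}. If it is enough that neither loses
(super-stability), then the problem is polynomial~\cite{IM}, and the method
of~\cite{TS} carries over~\cite{KamSuper}. Strong stability is the
intermediate notion, in which a pair blocks if one agent gains and the other
does not lose.

Combinatorial algorithms for the strongly stable roommates problem are due to
Scott~\cite{Scott} and Kunysz~\cite{Kun16}. Kamiyama~\cite{Kam} obtained a
linear programming algorithm in the style of~\cite{AB}, by combining the
inequalities of Kunysz~\cite{Kun18} for the bipartite case with the odd-set
inequalities of Edmonds~\cite{Edmonds}. The difficult part of his analysis is
to show that the edges discarded in an iteration are not needed
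(Lemma~\ref{lem:key} below). His proof divides the vertices into four
classes, relates these classes in six auxiliary lemmas, builds a matching,
and checks its stability in six cases.

Our purpose is to give a simpler proof of Kamiyama's theorem. The algorithm
and the theorem are his, as are the statements of Lemmas~\ref{lem:integral},
\ref{lem:key} and~\ref{lem:progress}. The simplification comes from two
sources.
\begin{itemize}
\item
We take a generic convex combination of a fractional solution and a strongly
stable matching, and select at each matched vertex the tie that contains the
median. Any matching that uses the selected ties is strongly stable, because
one of two numbers with sum at least $1$ is at least $1/2$. The existence of
such a matching among the retained edges follows from a single symmetry
between the two ends of an edge. Rounding at the median is an idea of Teo
and Sethuraman~\cite{TS}, used also in~\cite{KamSuper}; the new step is to
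apply it to the mixture. As in~\cite{Kam}, the edges are finally supplied by
Birkhoff's theorem, by Edmonds's theorem, or by the given matching.
\item
We prove the tightness of the stability inequalities
(Lemma~\ref{lem:tight}) by one double count. This property is known, and is
obtained in~\cite{Kam}, following~\cite{Kun18}, from a dual program and
complementary slackness. Our count condenses that self-duality argument,
which goes back to Roth, Rothblum and Vande Vate~\cite{RRV}. (Hu and
Garg~\cite{HG} avoid duality in their proof of Kunysz's description of the
bipartite polytope.)
\end{itemize}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:lemmas}
collects three basic lemmas. Section~\ref{sec:alg} states the algorithm and
proves the theorem.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a finite simple graph, whose edges we view as two-element
subsets of $V$. For $F\subseteq E$, $v\in V$ and $X\subseteq V$, let $F(v)$
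consist of the edges of $F$ that contain $v$, and $F\langle X\rangle$ of those
contained in $X$. For a nonnegative vector $x\in\mathbb{R}_+^E$, put
$x(F):=\sum_{e\in F}x(e)$ and $E_x:=\{e\in E\mid x(e)>0\}$.

Each vertex $v$ has a complete and transitive preference relation
$\succsim_v$ on $E(v)\cup\{\emptyset\}$. Its strict part is $\succ_v$, and
$e\succ_v\emptyset$ for all $e\in E(v)$. The indifference classes into which
$E(v)$ falls are the \emph{ties} of $v$. For $e\in E(v)$, we write
$E[\succ_v e]$, $E[\succsim_v e]$ and $E[e\succ_v]$ for the sets of edges in
$E(v)$ that $v$ finds, respectively, better than $e$, at least as good as
$e$, and worse than $e$.

\begin{definition}
A \emph{matching} is a set $\mu\subseteq E$ of pairwise disjoint edges. Its
characteristic vector is $\chi_\mu$. We let $\mu(v)$ stand for the edge of
$\mu$ at $v$, or for $\emptyset$ if there is none.
\end{definition}

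\begin{definition}
An edge $e\in E\setminus\mu$ \emph{blocks} a matching $\mu$ if its ends can be
named $v,w$ so that $e\succ_v\mu(v)$ and $e\succsim_w\mu(w)$. A matching
without blocking edges is \emph{strongly stable}.
\end{definition}

\section{Useful Lemmas}\label{sec:lemmas}

The polytope $\PP$ of~\cite{Kam} consists of all $x\in\mathbb{R}_+^E$ with
\begin{align}
x(E(v))&\le 1 &&(v\in V),\label{eq:deg}\\
x(E[\succsim_v e])+x(E[\succ_w e])&\ge 1 &&(e=\{v,w\}\in E),\label{eq:stab}\\
x(E\langle X\rangle)&\le\lfloor |X|/2\rfloor
 &&(X\subseteq V,\ |X|\text{ odd}).\label{eq:odd}
\end{align}
Each edge contributes two inequalities~\eqref{eq:stab}, one for each order of
its ends.

\begin{lemma}\label{lem:integral}
The integral points of $\PP$ are exactly the characteristic vectors of the
strongly stable matchings.
\end{lemma}
\begin{proof}
The nonnegative integral solutions of~\eqref{eq:deg} are the vectors
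$\chi_\mu$ of matchings $\mu$, and they satisfy~\eqref{eq:odd}. Such a vector
violates~\eqref{eq:stab} exactly when both terms vanish, that is, when
$e\succ_v\mu(v)$ and $e\succsim_w\mu(w)$. These conditions force
$e\notin\mu$, so a violation is the same thing as a blocking edge.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $x,z\in\PP$. Then $x(E(v))=z(E(v))\in\{0,1\}$ for every $v\in V$.
Moreover, for every $e\in E_x$, the vector $z$ satisfies both
inequalities~\eqref{eq:stab} of $e$ with equality.
\end{lemma}
\begin{proof}
Put $y:=(x+z)/2\in\PP$. Multiply each inequality~\eqref{eq:stab} for $y$ by
$y(e)$, add them all, and group the terms by vertices. This gives the first
step in
\[
2y(E)\le\sum_{v\in V}\sum_{e\in E(v)}y(e)
 \bigl(y(E[\succsim_v e])+y(E[\succ_v e])\bigr)
=\sum_{v\in V}y(E(v))^2\le\sum_{v\in V}y(E(v))=2y(E).
\]
For the second step, note that the inner sum contains each $y(e)^2$ once and
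each product $y(e)y(f)$ of distinct edges $e,f\in E(v)$ twice, whether or not
they are tied. The third step is~\eqref{eq:deg}. Equality must hold
throughout. Hence $y(E(v))\in\{0,1\}$ for all $v$, and~\eqref{eq:stab} is
tight for $y$ on every edge of $E_y\supseteq E_x$. Both assertions follow,
since an inequality of $\PP$ that is tight at the midpoint $y$ is tight at
$x$ and at $z$.
\end{proof}

We quote the following classical result.

\begin{lemma}[Birkhoff~\cite{Birkhoff}, Edmonds~\cite{Edmonds}]\label{lem:pm}
Let $C$ be a graph with edge set $F$, and let $p\in\mathbb{R}_+^F$ satisfy
$p(F(v))=1$ at every vertex $v$ of $C$. Suppose that $C$ is bipartite, or that
$p(F\langle X\rangle)\le\lfloor|X|/2\rfloor$ for every set $X$ of vertices of
odd size. Then $C$ has a perfect matching on whose edges $p$ is positive.
\end{lemma}

\section{Algorithm}\label{sec:alg}

For $x\in\PP$, let $I_x$ be the set of edges $e$ such that, at each end $v$ of
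$e$, the set $E_x(v)$ contains both an edge better than $e$ and an edge worse
than $e$. Put
\[
T_x:=E_x\cup I_x,\qquad
\PP(F):=\{z\in\PP\mid E_z\subseteq F\}\quad(F\subseteq E).
\]
This is the set $T_x$ of~\cite{Kam}. There an edge is required, at each end
$v$, to be a best or a worst member of $E_x(v)$ or to lie strictly between
those members. Every edge of $E_x$ meets this requirement, and any other edge
meets it exactly when it belongs to $I_x$.

The next lemma is the heart of the analysis. Its proof is deferred to
Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
If $G$ has a strongly stable matching, then for every $x\in\PP$ it has one
that is contained in $T_x$.
\end{lemma}

Algorithm~\ref{alg} is Kamiyama's algorithm.\footnote{We include the test for
$\PP=\emptyset$, which is made beforehand in~\cite{Kam}. We also advance $t$
after either kind of update; in~\cite{Kam} this instruction is printed inside
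the second branch.} The linear programs in its loop are feasible, because
$z_t\in\PP(T_{z_t})$.

\begin{algorithm}[ht]
If $\PP=\emptyset$, return \textbf{No}. Otherwise choose $z_1\in\PP$ and put
$t:=1$.\\
\While{some edge $f_t$ has $0<z_t(f_t)<1$}{
Choose an end $v_t$ of $f_t$, and an edge $g_t$ that is worst for $v_t$ in
$E_{z_t}(v_t)$.\\
\uIf{the maximum of $z(g_t)$ over $z\in\PP(T_{z_t})$ is $1$}{
Let $z_{t+1}$ be a maximizer.}
\uElseIf{the minimum of $z(g_t)$ over $z\in\PP(T_{z_t})$ is $0$}{
Let $z_{t+1}$ be a minimizer.}
\Else{Return \textbf{No}.}
Put $t:=t+1$.
}
Return $z_t$.
\caption{Deciding whether $G$ has a strongly stable matching}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:progress}
Whenever $z_{t+1}$ is defined, $T_{z_{t+1}}\subsetneq T_{z_t}$.
\end{lemma}
\begin{proof}
Write $x:=z_t$ and $z:=z_{t+1}$. Since $E_z\subseteq T_x$, at every vertex $v$
each edge of $E_z(v)$ lies weakly between two edges of $E_x(v)$. Hence
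$I_z\subseteq I_x$, and so $T_z\subseteq E_z\cup I_x\subseteq T_x$.

No best or worst edge of $E_x(v_t)$ belongs to $I_x$. To see that the
inclusion is strict, it is therefore enough to find such an edge on which $z$
vanishes. If $z(g_t)=0$, take $g_t$. Otherwise $z(g_t)=1$, and $z$ vanishes on
all other edges at $v_t$. By Lemma~\ref{lem:tight} and $0<x(f_t)<1$, the set
$E_x(v_t)$ has at least two edges. As $g_t$ is a worst one, some best one
differs from $g_t$, and we take that edge.
\end{proof}

\begin{theorem}[Kamiyama~\cite{Kam}]\label{thm}
However its choices are made, Algorithm~\ref{alg} stops after at most $|E|$
iterations. It returns the characteristic vector of a strongly stable
matching if $G$ has one, and \textbf{No} otherwise. It can be implemented in
polynomial time.
\end{theorem}
\begin{proof}
The bound on the iterations follows from Lemma~\ref{lem:progress}, since
$T_{z_t}\neq\emptyset$ whenever the loop is entered. A returned vector is an
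integral point of $\PP$, so Lemma~\ref{lem:integral} applies to it.
Conversely, suppose that $G$ has a strongly stable matching. Then
$\PP\ne\emptyset$ by Lemma~\ref{lem:integral}. In every iteration,
Lemmas~\ref{lem:integral} and~\ref{lem:key} give an integral point of
$\PP(T_{z_t})$. Its value on $g_t$ is $1$ or $0$, so one of the two tests
succeeds. Thus \textbf{No} is never returned.

The algorithm solves at most $2|E|+1$ linear programs, each over some
$\PP(F)$. Their constraints have coefficients in $\{0,1\}$ and integral
right-hand sides between $0$ and $|V|$. All constraints other
than~\eqref{eq:odd} can be checked one by one. For a nonnegative rational
vector satisfying~\eqref{eq:deg}, a violated inequality~\eqref{eq:odd}, if
there is one, can be found in polynomial time~\cite{PR}. By the equivalence
of separation and optimization~\cite[Theorem~6.4.9]{GLS}, each program can
be solved, or found infeasible, in time polynomial in the size of $G$.
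\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

Fix $x\in\PP$ and a strongly stable matching $\sigma$, and put
$s:=\chi_\sigma\in\PP$. By Lemma~\ref{lem:tight}, there is a set
$V_1\subseteq V$ such that every $z\in\PP$ has $z(E(v))=1$ for $v\in V_1$ and
$z(E(v))=0$ for $v\notin V_1$.

Choose $\lambda\in(1/2,1)$ such that the point
\[
y:=\lambda x+(1-\lambda)s\in\PP
\]
has $y(F)\neq1/2$ for all $F\subseteq E$. This is possible because each $F$
excludes at most one value of $\lambda$: the quantity $y(F)$ is affine in
$\lambda$ and is an integer at $\lambda=0$. Note that $E_y=E_x\cup\sigma$.

For $v\in V_1$, list the ties of $v$ from best to worst. The \emph{median
tie} $M(v)$ is the first one at which the accumulated $y$-weight exceeds
$1/2$. Let $U(v)$ and $D(v)$ be the unions of the ties before and after
$M(v)$, respectively. Then
\begin{equation}\label{eq:median}
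y(U(v))<1/2,\qquad y(D(v))<1/2,
\end{equation}
and $M(v)$ is the only tie of $v$ with weight less than $1/2$ on each side.

\begin{claim}\label{cl:stable}
Every matching $\mu$ with $\mu(v)\in M(v)$ for all $v\in V_1$ is strongly
stable.
\end{claim}
\begin{proof}
Consider any inequality~\eqref{eq:stab}. Since $y$ satisfies it, one of the
two sets on its left side has $y$-weight greater than $1/2$. This set is a
union of the first few ties of some vertex $u\in V_1$. It therefore contains
$M(u)$, and with it $\mu(u)$. So $\chi_\mu$ satisfies the inequality, and
Lemma~\ref{lem:integral} applies.
\end{proof}

\begin{claim}\label{cl:mirror}
Let $e=\{v,w\}\in E_y$, so that $v,w\in V_1$. If $e\in M(v)$, then
$e\in M(w)$, and every $z\in\PP$ satisfies
\[
z(U(w))=z(D(v)),\qquad z(D(w))=z(U(v)),\qquad z(M(w))=z(M(v)).
\]
\end{claim}
\begin{proof}
By Lemma~\ref{lem:tight}, both inequalities~\eqref{eq:stab} of $e$ are tight
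for $z$. Thus
\[
z(E[\succ_w e])=1-z(E[\succsim_v e])=z(D(v)),\qquad
z(E[e\succ_w])=1-z(E[\succsim_w e])=z(U(v)).
\]
For $z=y$, both values are less than $1/2$ by~\eqref{eq:median}, which shows
that $e\in M(w)$. The displayed equations are then the first two identities,
and the third follows from $z(E(v))=z(E(w))=1$.
\end{proof}

Let $H$ be the graph with vertex set $V_1$ and edge set
$\bigcup_{v\in V_1}(M(v)\cap E_y)$. By Claim~\ref{cl:mirror}, the edges of $H$
at $v$ are exactly those of $M(v)\cap E_y$. By Claim~\ref{cl:stable}, every
perfect matching of $H$ is strongly stable in $G$. The next claim therefore
finishes the proof of Lemma~\ref{lem:key}.

\begin{claim}\label{cl:component}
Every connected component $C$ of $H$ has a perfect matching contained in
$T_x$.
\end{claim}
\begin{proof}
By Claim~\ref{cl:mirror}, the number $\gamma:=x(M(v))$ is the same for all
vertices $v$ of $C$. If $\gamma=1$, or if $\gamma>0$ and $C$ is bipartite,
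apply Lemma~\ref{lem:pm} to the restriction of $x/\gamma$ to the edges of
$C$. This vector has total weight $1$ at each vertex, and when $\gamma=1$ it
inherits the odd-set inequalities~\eqref{eq:odd}. We obtain a perfect
matching of $C$ inside $E_x$.

In the two remaining cases we show that every vertex $v$ of $C$ satisfies
\begin{equation}\label{eq:inside}
s(M(v))=1,\qquad x(U(v))>0,\qquad x(D(v))>0.
\end{equation}
This suffices: by the first condition $\sigma$ contains a perfect matching of
$C$, and by the other two its edges belong to $I_x$.

\emph{Suppose that $\gamma=0$.} Since $y(M(v))>0$, we have $s(M(v))=1$.
Since $x\le2y$, the numbers $x(U(v))$ and $x(D(v))$ are both less than $1$
by~\eqref{eq:median}. Their sum is $1$, so both are positive.

\emph{Suppose that $0<\gamma<1$ and $C$ is not bipartite.} For any $z\in\PP$,
Claim~\ref{cl:mirror} shows that the difference $z(U(v))-z(D(v))$ is negated
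when we pass from $v$ to a neighbor in $C$. As $C$ is connected and has an
odd cycle, this difference is zero throughout $C$. For $z=x$ we get
$x(U(v))=x(D(v))=(1-\gamma)/2>0$. For $z=s$ we get that the single edge
$\sigma(v)$ lies in neither $U(v)$ nor $D(v)$, so $s(M(v))=1$.
\end{proof}

\end{document}
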